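# A Short Proof for Greedy Maximization of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Deshpande and Kapoor showed that greedy selection nearly maximizes entropy for Gaussian RBF kernels on well-separated points. Their proof combines a curvature analysis of the greedy algorithm with an eigenvalue estimate from interpolation theory. We give a short, self-contained proof that needs neither. One volume comparison shows that the $m$-th largest entry in a row of the kernel matrix is at most a small multiple of $1/m^2$, and it follows that *every* subset has nearly optimal entropy. The argument also relaxes the separation requirement from $10d\log d$ to $5d$.

## 1. Introduction

Suppose that a field is modeled by a Gaussian process, and that we can afford to measure it at only $k$ out of $n$ candidate locations. Maximum entropy sampling chooses the locations whose covariance matrix has the largest determinant. In practice the locations are often chosen greedily, one at a time.

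The main result of Sharma et al. (2015), their Theorem 5, concerns Gaussian RBF kernels with bandwidth parameter $\gamma$ on points of $\mathbb{R}^d$ with minimum separation $\delta$. It states that if $d\ge\log(1/\epsilon)$ and $\gamma\delta^2\ge 10d\log d$, then the greedy set $S$ and an optimal set $O$ satisfy

$$f(S)\ \ge\ (1-\epsilon)f(O)-k\epsilon, \tag{1}$$

where $f$ is the log-determinant. Neither hypothesis involves $n$. The goal of this paper is to prove (1) as directly as possible.

### 1.1. Our results

Our main result, Theorem 2, proves (1) for every set $S$ of size $k$, assuming $d\ge\log(1/\epsilon)$ and $\gamma\delta^2\ge5d$. This contains the original theorem for all $d\ge2$. For $d=1$ the printed separation hypothesis is empty and the printed statement is false (see Section 3). Our condition repairs that case.

The proof rests on two observations.

- The kernel has unit diagonal, so its entropy is never positive. It is therefore enough to show that no subset has entropy much below zero, and the choices made by the algorithm play no role.
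- If the points are sorted by distance from a given point, the kernel entry of the $m$-th one is at most $e^{4d-\gamma\delta^2}/m^2$. Summing over $m$ shows that the kernel is close to the identity, whatever the value of $n$.

### 1.2. Related work

The only earlier proof of (1) that we know is that of Sharma et al. (2015). It rescales the kernel to make the entropy monotone, bounds the curvature of the resulting submodular function through Schur complements, and applies the greedy guarantee of Conforti and Cornuéjols (1984). The curvature bound in turn needs the eigenvalue theorem of Narcowich and Ward (1992) and a sum over spherical shells. We use none of these steps, although the idea of exploiting a dominant diagonal through disjoint balls comes from Sharma et al. Later analyses of greedy selection that apply to log-determinants, such as Friedrich et al. (2019) and Ipsen and Saibaba (2026), treat general matrices and also go through submodularity.

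Our tools are classical. Gershgorin's theorem has long been combined with packing over shells to bound the eigenvalues of kernel matrices; see Terenin et al. (2024) and the references there. We avoid shells by sorting the points, the same device that turns a count of the zeros of an entire function into the convergence of a series. This leaves $\sum 1/m^2$ as the only series to estimate. Proposition 1 is a variant of Theorem 2.1 of Ipsen and Lee (2011), and the cancellation of the linear term in its proof appears there. Our contribution is to show that these few elementary steps give the whole theorem.

### 1.3. Outline

Section 2 defines entropy and bounds it for matrices near the identity. Section 3 recalls the greedy algorithm and discusses the case $d=1$. Section 4 proves the main theorem. Section 5, which that proof does not use, recovers the curvature bound of Sharma et al. and treats mutual information.

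## 2. Entropy and its properties

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. For $T\subseteq[n]$, write $X[T,T]$ for the principal submatrix of $X$ indexed by $T$. All logarithms are natural.

**Definition 1.** Given distinct points $x_1,\dots,x_n\in\mathbb{R}^d$ and $\gamma>0$, the *Gaussian RBF kernel matrix* has entries $X[i,j]=\exp(-\gamma\|x_i-x_j\|^2)$. The *minimum separation* is $\delta=\min_{i\ne j}\|x_i-x_j\|$. The *entropy* of $T\subseteq[n]$ is $f(T)=\log\det X[T,T]$, with $f(\emptyset)=0$.

We need one fact from linear algebra.

**Proposition 1.** Let $A\in\mathbb{R}^{k\times k}$ be symmetric with unit diagonal, and suppose that $\sum_{j\ne i}|A[i,j]|\le\rho\le1/2$ for all $i$. Then the eigenvalues of $A-I$ lie in $[-\rho,\rho]$, and

$$-k\rho^2\ \le\ \log\det A\ \le\ 0.$$

*Proof.* The first claim is Gershgorin's theorem: if $(A-I)v=uv$ with $v\neq0$, and $v_i$ is a coordinate of largest absolute value, then row $i$ gives $|u||v_i|\le\rho|v_i|$.

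The eigenvalues $u_1,\dots,u_k$ of $A-I$ add up to its trace, which is $0$. Now sum the elementary inequality

$$u-u^2\ \le\ \log(1+u)\ \le\ u\qquad(|u|\le1/2)$$

over $u=u_1,\dots,u_k$. □

## 3. Greedy algorithm and its guarantee

For $1\le k\le n$, Greedy$(f,k)$ starts from $S=\emptyset$ and, $k$ times, adds an index $i\notin S$ that maximizes $f(S\cup\{i\})-f(S)$. We use only the fact that its output has $k$ elements.

The guarantee (1) can be rearranged as

$$f(O)-f(S)\ \le\ \epsilon\,\big(k+f(O)\big). \tag{2}$$

This form shows why $d=1$ must be excluded from the printed statement, where the condition $\gamma\delta^2\ge10d\log d$ then says nothing. Take $x_1=0$, $x_2=1$, $\gamma=1/100$, $k=2$ and $\epsilon=1/2$. Then $S=O$ and $f(O)=\log(1-e^{-1/50})<-3$, so the left side of (2) is zero and the right side is negative.

The original proof does not cover this example, since it invokes a lemma that assumes $\gamma\delta^2\ge6d$. Theorem 2 holds under that assumption in every dimension, including $d=1$.

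## 4. Near-optimal entropy for every subset

We can now state and prove the main result. Its one geometric ingredient, Lemma 3, follows in Subsection 4.1.

**Theorem 2.** Let $X$ be a Gaussian RBF kernel matrix on $n$ points of $\mathbb{R}^d$ with minimum separation $\delta$. Let $\epsilon>0$ and $1\le k\le n$, and let $O$ maximize $f$ among sets of size $k$. Suppose that

$$d\ge\log(1/\epsilon)\qquad\text{and}\qquad\gamma\delta^2\ge5d,$$

and put $\rho=e^{4d-\gamma\delta^2}$. Then every set $S$ of size $k$, and in particular the output of Greedy$(f,k)$, satisfies

$$-k\rho^2\le f(S)\le0\qquad\text{and}\qquad f(S)\ge(1-\epsilon)f(O)-k\epsilon.$$

*Proof.* The hypotheses give $\rho\le e^{-d}\le\min(\epsilon,1/2)$. By Lemma 3, the off-diagonal entries in each row of $X$ add up to at most $\rho$. They are positive, so the same holds for $X[S,S]$, and Proposition 1 gives $-k\rho^2\le f(S)\le0$.

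These bounds apply to $O$ as well. In particular $k+f(O)\ge k/2$, and hence

$$f(O)-f(S)\ \le\ k\rho^2\ \le\ \epsilon k/2\ \le\ \epsilon\,\big(k+f(O)\big),$$

which is (2). □

For $d\ge2$ we have $10d\log d\ge(10\log2)\,d>5d$. Thus Theorem 2 implies Theorem 5 of Sharma et al. (2015) with its stated constants, and with no need for $d$ to be large.

### 4.1. Off-diagonal row sums in Gaussian RBF kernels

It remains to bound the row sums, and we do so one entry at a time.

**Lemma 3.** If $\gamma\delta^2\ge4d$, then $\sum_{j\ne i}X[i,j]\le e^{4d-\gamma\delta^2}$ for all $i\in[n]$.

*Proof.* Relabel the points so that $i=1$ and the distances $\|x_m-x_1\|$ are nondecreasing in $m$. Fix $m\ge2$ and write $\|x_m-x_1\|=t\delta$, so that $t\ge1$.

The open balls of radius $\delta/2$ around $x_1,\dots,x_m$ are disjoint, and they lie in the ball of radius $t\delta+\delta/2$ around $x_1$. Comparing volumes,

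$$m\ \le\ (1+2t)^d\ \le\ e^{2dt}\ \le\ e^{2dt^2}.$$

Therefore

$$X[1,m]\ =\ e^{-(\gamma\delta^2-4d)t^2}\,e^{-4dt^2}\ \le\ \frac{e^{4d-\gamma\delta^2}}{m^2}.$$

Summing over $m$ and using $\sum_{m\ge2}1/m^2<1$ finishes the proof. □

## 5. Extending to curvature and mutual information

On the way to (1), Sharma et al. bound the curvature of a rescaled entropy. That bound also follows from Lemma 3. Throughout this section we assume $\gamma\delta^2\ge5d$, so that $\rho=e^{4d-\gamma\delta^2}\le1/e$.

**Proposition 4.** For all $T\subseteq[n]$ and $i\notin T$,

$$-2\rho^2\ \le\ f(T\cup\{i\})-f(T)\ \le\ 0.$$

*Proof.* Let $A=X[T\cup\{i\},T\cup\{i\}]$ and $E=A-I$. By Cramer's rule, the difference in question equals $-\log A^{-1}[i,i]$. We have

$$A^{-1}=I-E+E^2A^{-1}\qquad\text{and}\qquad E[i,i]=0.$$

By Lemma 3 and Proposition 1, the symmetric matrix $E^2A^{-1}$ has eigenvalues of the form $u^2/(1+u)$ with $|u|\le\rho$, and these lie in $[0,2\rho^2]$. Hence $1\le A^{-1}[i,i]\le1+2\rho^2$, and we take logarithms. □

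**Curvature.** The function analyzed by Sharma et al. is $g(T)=f(T)+\alpha|T|$, where $\alpha=\log(2/\lambda_{\min}(X))$. Since $X$ has unit diagonal, $\lambda_{\min}(X)\le1$, and so $\alpha\ge\log2>2\rho^2$. By Proposition 4, $g$ is monotone and its curvature satisfies

$$c(g)\ =\ 1-\min_{T,\ i\notin T}\frac{g(T\cup\{i\})-g(T)}{g(\{i\})-g(\emptyset)}\ \le\ \frac{2\rho^2}{\alpha}\ \le\ 3\rho^2.$$

If $d\ge2$ and $\gamma\delta^2\ge10d\log d$, then $\rho^2\le e^{8d}d^{-20d}\le d^{-8d}$. This gives $c(g)\le d^{-7d}$, compared with their bound of $d^{-d}$.

**Mutual information.** Let $F(T)=f(T)+f([n]\setminus T)$. For $|T|=k$, adding the elements of $T$ to its complement one at a time gives

$$0\ \le\ f([n]\setminus T)-f([n])\ \le\ 2k\rho^2$$

by Proposition 4. Since also $-k\rho^2\le f(T)\le0$, the values of $F$ on any two sets of size $k$ differ by at most $3k\rho^2$. So every such set maximizes $F$ up to this additive error.

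## 6. Conclusion and Future Work

The near-optimality theorem for greedy entropy maximization follows from one volume comparison and Gershgorin's theorem. The factor $e^{-2\gamma\delta^2}$ in our lower bound on $f(S)$ is the right one, since a closest pair of points has entropy $\log(1-e^{-2\gamma\delta^2})\le-e^{-2\gamma\delta^2}$.

The proof also shows that, at this level of separation, the guarantee is a property of the kernel and holds for any selection rule. It leaves open why greedy selection performs so well at smaller values of $\gamma\delta^2$, where different subsets can have very different entropies.

## References

Conforti, M. and Cornuéjols, G. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

Friedrich, T., Göbel, A., Neumann, F., Quinzan, F., and Rothenberger, R. Greedy maximization of functions with bounded curvature under partition matroid constraints. In *Proc. AAAI*, 2019. arXiv:1811.05351.

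Ipsen, I. C. F. and Lee, D. J. Determinant approximations. arXiv:1105.0437, 2011.

Ipsen, I. C. F. and Saibaba, A. K. Revisiting column subset selection through the lens of submodularity. arXiv:2607.13823, 2026.

Narcowich, F. J. and Ward, J. D. Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices. *Journal of Approximation Theory*, 69:84–109, 1992.

Sharma, D., Deshpande, A., and Kapoor, A. On greedy maximization of entropy. In *Proc. 32nd International Conference on Machine Learning*, PMLR 37:1330–1338, 2015.

Terenin, A., Burt, D. R., Artemev, A., Flaxman, S., van der Wilk, M., Rasmussen, C. E., and Ge, H. Numerically stable sparse Gaussian processes via minimum separation using cover trees. *Journal of Machine Learning Research*, 25, 2024. arXiv:2210.07893.
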